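# A Short Proof of the Inapproximability of Logit-Based Product Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logit-based share-of-choice product design, a firm sets $n$ binary attributes to maximize a mixture of logistic purchase probabilities. Akchen and Mišić showed that this problem is NP-hard with two customer types, and that it is NP-hard to approximate within a factor $O(1/n^{1-\epsilon})$. Their proof of the second result rests on the optimal inapproximability theorem for independent set. We show that this deep theorem is not needed. Indexing customer types by tuples of vertices raises any gap to a power without adding attributes. The basic PCP theorem and its standard corollary for independent set therefore suffice. The proof is a short count, and it rules out the factor $1/n^c$ for every constant $c$. We also give brief proofs of their other two complexity theorems for this problem.

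## 1. Introduction

A firm plans to launch one product and must decide which of $n$ features to include. Its market consists of several customer types. Each type adds up the values it assigns to the chosen features, and buys with a probability that is a logistic function of the total. Which design wins the most buyers? This is the logit-based share-of-choice product design (SOCPD) problem.

Akchen and Mišić (2021) motivate their exact conic formulations of this problem with three hardness theorems. The strongest says that it is NP-hard to guarantee even a fraction $O(1/n^{1-\epsilon})$ of the optimal share. Their proof converts an $n$-vertex graph into an instance with $n$ attributes and preserves the approximation factor up to a constant. The whole exponent $1-\epsilon$ must therefore be imported. It comes from Håstad (1999), whose argument adds parallel repetition and a Fourier analysis of the long code to the PCP theorem. Håstad's reduction is randomized, so NP-hardness proper also requires the derandomization of Zuckerman (2007).

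In this paper, we produce the exponent inside the reduction. The factor is measured in attributes, while the number of customer types may be any polynomial. Spending additional types turns an arbitrarily small exponent into an arbitrarily large one.

Our contributions are these:

1. We prove the inapproximability theorem without the theorems of Håstad (1999) and Zuckerman (2007). The reduction uses integer data and a single counting estimate. It needs no calibrated logits, vertex ordering or case analysis, and it yields the stronger factor $1/n^c$ for every $c$.
2. We prove NP-hardness for two types by one application of Jensen's inequality.
3. We use the same counting estimate to recover APX-hardness with three non-zero partworths per type, and to improve the accompanying factor from $7/8+\epsilon$ to $1/2+\epsilon$.

Section 2 discusses earlier work. Section 3 defines the problem and states the results, and Section 4 concludes. The proofs appear in full in the electronic companion that follows the references.

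## 2. Literature Review

Three bodies of work are relevant: product design, assortment optimization, and hardness of approximation.

**Product design.** The closest work is Akchen and Mišić (2021), whose Theorems 1–3 we reprove in the same order. Like them, we start from the partition problem for the first theorem and from independent set for the second. Our penalty for a single vertex is a symmetric version of their utility function. The difference is that each of our types represents a tuple of vertices, so our reduction enlarges the gap that theirs only preserves. We do not revisit their formulations or experiments.

**Assortment optimization.** Rusmevichientong et al. (2014) use the partition problem to show hardness for a mixture of two multinomial logit models. Aouad et al. (2018), Désir et al. (2022) and, recently, He et al. (2026) obtain near-linear inapproximability factors for other choice models. These three papers also inherit their exponent from independent set.

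**Hardness of approximation.** Our ingredients are known, and our contribution is to combine them for this problem. Amaldi and Kann (1995) encode independent set as the problem of satisfying many linear relations in binary variables. Enlarging a gap by passing to tuples is the classical graph product technique (Garey and Johnson 1979). Alekhnovich et al. (2008) and Chalermsook et al. (2014) use such products in learning theory, and they too exploit the fact that $n^t$ tuples can be described with few variables. Splitting a parity constraint into its satisfying patterns, as we do for Theorem 3, is the usual route to the hardness of MAX-3AND (see Feige 2002).

Like the original proof, ours ultimately depends on the PCP theorem (Arora and Safra 1998, Arora et al. 1998). For Theorem 2, however, any proof of the PCP theorem will do, whatever its constants. This includes the proofs of Dinur (2007) and Amireddy et al. (2026).

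## 3. Model

Section 3.1 fixes notation, and Section 3.2 states the three hardness results.

### 3.1. Problem definition

Write $[N]=\{1,\dots,N\}$ and $\sigma(u)=e^u/(1+e^u)$. A design is a vector $\mathbf a\in\{0,1\}^n$, where $n\ge2$. There are $K$ customer types, with nonnegative weights $\lambda_k$ that sum to one. Type $k$ has utility

$$u_k(\mathbf a)=\beta_{k,0}+\sum_{i=1}^n\beta_{k,i}a_i,$$

and $\beta_{k,1},\dots,\beta_{k,n}$ are called its partworths. The logit-based SOCPD problem is

$$\underset{\mathbf a\in\{0,1\}^n}{\text{maximize}}\quad F(\mathbf a)=\sum_{k=1}^K\lambda_k\,\sigma(u_k(\mathbf a)).\tag{1}$$

Let $F^*$ be its optimal value. An algorithm achieves factor $\gamma$ if it always returns a design with $F(\mathbf a)\ge\gamma F^*$. We call a task NP-hard if a subroutine for it would let us solve an NP-complete problem in polynomial time. Hardness for (1) carries over to models that allow design constraints.

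### 3.2. Complexity

We begin with two customer types.

**Theorem 1.** *Problem (1) is NP-hard, even when $K=2$.*

Given a list of items, we let one type value the chosen items and the other value the remaining ones. Since $\sigma$ is strictly concave on $[0,\infty)$, an optimal design splits the items evenly whenever that is possible.

We next state the main theorem.

**Theorem 2.** *For every constant $c>0$, it is NP-hard to approximate problem (1) within the factor $1/n^c$. In particular, for all constants $C,\epsilon>0$, it is NP-hard to approximate it within the factor $C/n^{1-\epsilon}$.*

The second sentence is Theorem 2 of Akchen and Mišić (2021). We use one external result, which is usually stated for cliques in the complement graph. Here $\alpha(G)$ is the largest size of an independent set of $G$.

**Fact 1** (Arora et al. 1998). *There is a constant $\delta>0$ such that it is NP-hard to find, in an $n$-vertex graph $G$, an independent set of size at least $n^{-\delta}\alpha(G)$.*

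Fact 1 supplies only a small, unspecified exponent. To enlarge it, we read a design as a set of selected vertices. The selected vertices with no selected neighbor form an independent set $I$. We create one type for each $t$-tuple of vertices. That type buys with probability $1/2$ if its whole tuple lies in $I$, and with negligible probability otherwise. The share is then essentially proportional to $|I|^t$, although there are still only $n$ attributes. A factor $n^{-c}$ for the share thus gives a factor of about $n^{-c/t}$ for independent set, and we are free to choose $t$.

Section EC.1.2 gives the proof. To show that nothing further is hidden in Fact 1, Section EC.2 also derives Theorem 2 directly from the PCP theorem and walks on expanders.

Our instances have $n^t$ types, whereas those in the original proof have $n$. Neither theorem statement restricts $K$. The same construction covers $K=n$ if one is willing to cite Zuckerman (2007); see Remark EC.2.

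The last result concerns types that respond to few attributes.

**Theorem 3.** *Problem (1) is APX-hard when every type has at most three non-zero partworths. When every type has exactly three, it is NP-hard to approximate within the factor $1/2+\epsilon$, and hence within $7/8+\epsilon$, for every $\epsilon>0$.*

Here we create one type for each way of satisfying each constraint of a Boolean system. The constant $1/2$, like the original $7/8$, relies on Håstad (2001). Theorems 1 and 2 do not.

## 4. Conclusions

The inapproximability of logit-based product design does not require an optimal hardness theorem for independent set. Customer types can encode tuples at no cost in attributes, so the basic PCP theorem already excludes every inverse polynomial factor in $n$. We leave open whether the case $K=n$ admits an equally light proof, and whether the PCP theorem can be avoided altogether.

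---

# Electronic Companion

## EC.1. Omitted proofs

### EC.1.1. Proof of Theorem 1

The partition problem asks whether positive integers $c_1,\dots,c_n$, with total $T$, can be split into two groups of equal sum. It is NP-complete (Garey and Johnson 1979). Take $\lambda_1=\lambda_2=1/2$ and

$$u_1(\mathbf a)=\sum_i c_ia_i,\qquad u_2(\mathbf a)=\sum_i c_i(1-a_i).$$

These utilities are nonnegative and sum to $T$. The function $\sigma$ is strictly concave on $[0,\infty)$, because $\sigma''=\sigma(1-\sigma)(1-2\sigma)<0$ on $(0,\infty)$. Hence $F(\mathbf a)\le\sigma(T/2)$, with equality exactly when $u_1(\mathbf a)=u_2(\mathbf a)$. So if an equal split exists, every optimal design is one. Comparing the two integer utilities at an optimal design therefore decides the partition problem. $\square$

**Remark EC.1.** For the decision version with a rational target, one can use the original construction with integer constants. Put $\Delta=\sum_i c_i(2a_i-1)$ and take the utilities $2+4\Delta$ and $2-4\Delta$. If $\Delta=0$, then $F=\sigma(2)>3/4$. Otherwise one utility is negative, so $F<3/4$.

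### EC.1.2. Proof of Theorem 2

Call an affine function with integer coefficients a *penalty* if it is nonnegative on $\{0,1\}^n$.

**Lemma EC.1.** *Given penalties $d_1,\dots,d_K$, let $Z(\mathbf a)$ be the number of indices $k$ with $d_k(\mathbf a)=0$, and let $Z^*=\max_{\mathbf a}Z(\mathbf a)$. Form the instance of (1) with $\lambda_k=1/K$ and $u_k=-Kd_k$. For any $\gamma>0$, every design with $F(\mathbf a)\ge\gamma F^*$ satisfies $Z(\mathbf a)+1>\gamma Z^*$.*

*Proof.* A type with zero penalty buys with probability $1/2$. Any other type buys with probability at most $\sigma(-K)<e^{-K}<1/(2K)$. Every design therefore satisfies

$$Z(\mathbf a)\le 2KF(\mathbf a)<Z(\mathbf a)+1.$$

If $F(\mathbf a)\ge\gamma F^*$, this gives $Z(\mathbf a)+1>2K\gamma F^*\ge\gamma Z^*$. $\square$

*Proof of the theorem.* Take $\delta$ from Fact 1 and fix the constant $t=\lceil(c+1)/\delta\rceil$. Given a simple graph $G=([n],E)$, define

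$$p_v(\mathbf a)=(1-a_v)+\sum_{w:\,vw\in E}a_w,\qquad I(\mathbf a)=\{v\in[n]:p_v(\mathbf a)=0\}.$$

A vertex lies in $I(\mathbf a)$ exactly when it is selected and none of its neighbors is. So $I(\mathbf a)$ is independent, and every independent set arises in this way from its own indicator vector.

Apply Lemma EC.1 to the $K=n^t$ penalties

$$p_{v_1}+\dots+p_{v_t},\qquad (v_1,\dots,v_t)\in[n]^t.$$

The resulting instance has $n$ attributes and is built in polynomial time. Such a sum vanishes exactly when every $v_j$ lies in $I(\mathbf a)$. Thus $Z(\mathbf a)=|I(\mathbf a)|^t$ and $Z^*=\alpha(G)^t$.

Given a design with $F(\mathbf a)\ge n^{-c}F^*$, extend $I(\mathbf a)$ greedily to a maximal independent set $S$. Since $S$ is nonempty, the lemma gives

$$2|S|^t\ \ge\ |I(\mathbf a)|^t+1\ >\ n^{-c}\alpha(G)^t.$$

As $n\ge2$, it follows that $|S|>n^{-(c+1)/t}\alpha(G)\ge n^{-\delta}\alpha(G)$. By Fact 1, finding such a set is NP-hard.

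The second assertion follows because $C/n^{1-\epsilon}\ge n^{-c}$ for $c=1+\max\{0,\log_2(1/C)\}$ and all $n\ge2$. $\square$

**Remark EC.2.** With $t=1$ we have $K=n$, and the same argument turns a factor $\gamma$ for (1) into a factor $\gamma/2$ for independent set. Zuckerman (2007) shows that the factor $1/n^{1-\epsilon}$ is NP-hard for independent set for every $\epsilon>0$. Applying his result with $\epsilon/2$ shows that the factor $C/n^{1-\epsilon}$ is NP-hard for (1) even when $K=n$.

### EC.1.3. Proof of Theorem 3

We use two published results.

**Fact 2** (Papadimitriou and Yannakakis 1991, Khanna et al. 1998). *MAX-3SAT is APX-complete under PTAS reductions.*

**Fact 3** (Håstad 2001). *Consider systems of linear equations modulo 2 with exactly three distinct variables in each equation. For every $\epsilon>0$, it is NP-hard to approximate the maximum number of simultaneously satisfied equations within the factor $1/2+\epsilon$.*

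An instance of either problem consists of $m$ constraints, each satisfiable and each involving at most three variables. For every constraint, and every pattern $\mathbf z$ of values of its variables that satisfies it, form the penalty

$$\sum_{i:\,z_i=0}a_i+\sum_{i:\,z_i=1}(1-a_i).\tag{EC.1}$$

In the instance of Lemma EC.1, the corresponding type has one non-zero partworth for each variable of the constraint. A satisfied constraint has exactly one vanishing penalty, and a violated constraint has none. So $Z(\mathbf a)$ counts satisfied constraints. A uniformly random assignment shows that $Z^*\ge m/8$.

By the lemma, a design with $F(\mathbf a)\ge\gamma F^*$ satisfies

$$Z(\mathbf a)>\gamma Z^*-1\ge(\gamma-8/m)Z^*.$$

Fix $\eta>0$. Instances with $m<8/\eta$ can be solved by enumeration, so a factor $\gamma$ for (1) always yields a factor $\gamma-\eta$ for the constraint problem.

For MAX-3SAT, taking $\gamma=1-\eta$ gives a PTAS reduction, and Fact 2 gives APX-hardness. For linear equations, every type has exactly three non-zero partworths. Taking $\gamma=1/2+\epsilon$ and $\eta=\epsilon/2$, the second assertion follows from Fact 3. $\square$

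## EC.2. Theorem 2 directly from the PCP theorem

This section gives an alternative proof that does not use Fact 1. It feeds the construction behind that fact (Feige et al. 1996, Arora et al. 1998) straight into Lemma EC.1. Its inputs are two textbook results.

**Fact 4** (PCP theorem; Arora and Safra 1998, Arora et al. 1998). *There is a rational $\eta\in(0,1)$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most a fraction $1-\eta$ of the clauses.*

**Fact 5** (expander walks; Ajtai et al. 1987, see Arora and Barak 2009, Chapter 21). *For every $\eta\in(0,1)$ there is an integer $D\ge2$ with the following property. Given $m$, one can build in time polynomial in $m$ a $D$-regular multigraph on $[m]$ such that, for every $t\ge1$ and every set $B$ of at most $(1-\eta)m$ vertices, at most a fraction $(1-\eta/2)^t$ of the $t$-step walks lie entirely in $B$.*

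We may assume that $c$ is an integer. Given a formula with $n$ variables and $m$ clauses, build the graph of Fact 5 on its clauses, with $\eta$ from Fact 4. Let $t=O(\log n)$ be the least integer with $(1-\eta/2)^t\le1/(2n^c)$. The number of $t$-step walks is $W=mD^t\ge2^t\ge2n^c$.

For every walk, and every choice of a satisfying pattern at each of its $t+1$ positions, form the sum of the corresponding penalties (EC.1). There are at most $8^{t+1}W$ such sums, so the instance of Lemma EC.1 has polynomial size and $n$ attributes. A walk contributes exactly one vanishing sum if $\mathbf a$ satisfies all of its clauses, and none otherwise.

Let $\mathbf a$ be a design with $F(\mathbf a)\ge n^{-c}F^*$. If the formula is satisfiable, then $Z^*=W$, and the lemma gives

$$Z(\mathbf a)>W/n^c-1\ge W/(2n^c).$$

In the other case of Fact 4, apply Fact 5 to the set of clauses that $\mathbf a$ satisfies. This gives $Z(\mathbf a)\le W/(2n^c)$. Computing $Z(\mathbf a)$ therefore distinguishes the two cases. $\square$
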